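\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bl}{\mathbf{l}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
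\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bOne}{\mathbf{1}}\newcommand{\bNull}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bUps}{\boldsymbol{\Upsilon}}
\newcommand{\btheta}{\boldsymbol{\theta}}\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bnu}{\boldsymbol{\nu}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\balpha}{\boldsymbol{\alpha}}\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}\newcommand{\biota}{\boldsymbol{\iota}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
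\newcommand{\E}{\mathbb{E}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\vecop}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{\large Posterior Distribution of the Multi-Period Exponential Utility Portfolio with Predictable Returns}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the posterior distribution of the multi-period optimal portfolio weights for an exponential utility when $k$ asset returns and $p$ non-tradable predictors follow a vector autoregression. This extends the stochastic representations of Bauder, Bodnar, Parolya and Schmid from independent to predictable returns, a problem which they left open. Under the diffuse and the conjugate prior, any $m$ linear combinations of the weights, hedging demand included, are distributed as an explicit function of one triangular matrix of independent normal and chi variables. This matrix has at most $3(m+p)+7$ columns, whatever the number of assets, the sample size $n$ and the horizon. The representation leads to a finite-sample total variation bound for the normal approximation of the posterior. Under regularity conditions which allow unit roots in the predictors, the error is of order at most $\sqrt{(p+1)/n}$, uniformly in the number of assets and in the horizon. With an explicit centre the order is $(p+1)/\sqrt n$, and this order is attained. Without our stability condition, the long-horizon posterior can converge to an arcsine law.
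\end{abstract}

\section{Introduction}

The single-period analysis of \citet{Mar52} was carried over to several periods by \citet{Mos68}, \citet{Sam69} and \citet{Mer69}. With independent returns, an investor with exponential utility simply rescales the single-period portfolio at each date. The problem becomes dynamic when returns can be predicted, because the investor then also hedges against changes in the investment opportunities. The usual model is a vector autoregression (VAR) for returns and predictors such as the dividend yield (see, e.g., \citealp{CCV03}). \citet{BPS15} studied exponential utility in this model, while \citet{DR15} and \citet{DZ23} solved Gaussian problems with one asset. These three papers take the parameters as known.

Bayesian methods are a common way of dealing with unknown parameters. \citet{KS96} and \citet{Bar00} used them to compute allocations under predictability numerically. Exact distribution theory for the weights has been developed for independent returns. \citet{BBPS17} derived stochastic representations for the posterior of the multi-period weights and deduced moments and asymptotic normality for a fixed number of assets. \citet{BBMO18} treated the tangency portfolio in the same way. In both papers the weights are the product of a Wishart matrix and a conditionally normal vector. Products of Wishart matrices and normal vectors have been examined in detail by \citet{BMO13}, \citet{BMMP19}, \citet{Yon22} and \citet{BKM26}.

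The extension to predictable returns is posed as an open problem in \citet[Section 4]{BBPS17}, and we know of no solution. The results above do not reach it, for three reasons: (i) even if all variables are tradable, the hedging demand is a product of three dependent random factors; (ii) with non-tradable predictors, the weights involve the solution of a random linear system whose size grows with the horizon; (iii) the delta method gives no information when the number of assets or the horizon is comparable with the sample size.

We solve the problem by writing the optimal strategy as a function of a single random matrix, which is needed only on a subspace whose dimension is controlled by the number of predictors. The idea of reducing the posterior to a few standard random variables by partitioning a Wishart matrix comes from \citet{BBPS17}. For the normal approximation we combine Stein's method with a Poincar\'e inequality, as in \citet{Cha09}. Uniformity in the horizon rests on the decay of inverses of band matrices \citep{DMS84}, which has a counterpart in the sensitivity analysis of dynamic programs \citep{NA20}.

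Section 2.1 gives the optimal weights. Section 2.2 contains their stochastic representations (Theorems \ref{th1} and \ref{th2}) and moments (Theorem \ref{th3}), and Section 2.3 the normal approximation (Theorems \ref{th4} and \ref{th5}). Special cases and sharpness are discussed in Section 3. A summary follows in Section 4, and the appendix (Section 5) contains the proofs.

\section{Bayesian analysis under return predictability}

\subsection{Solution of the optimization problem for known parameters}

Let $\bX_t$ be the vector of returns on $k\ge1$ assets and $\bZ_t$ a vector of $p\ge0$ non-tradable predictors. Put $\bY_t=(\bX_t^\top,\bZ_t^\top)^\top$ and $d=k+p$. Given the parameters, we assume that
\begin{equation}\label{model}
\bY_t=\bB\,\bff(\bY_{t-1})+\beps_t,\qquad \bff(\by)=\begin{pmatrix}1\\ \bJ\by\end{pmatrix},
\end{equation}
where $\beps_t\sim\cN_d(\bNull,\bSigma)$ is independent of the past and $\bSigma$ is positive definite. The known matrix $\bJ$ consists of $q-1$ distinct rows of $\bI_d$ and selects the lagged variables. We write $\bB=(\bnu,\bB_1)$ and $\bPhi=\bB_1\bJ$. The choice $\bJ=\bI_d$ gives the full VAR(1) model, $\bJ=(\bNull,\bI_p)$ the predictive regression, and $p=0$, $q=1$ the model of \citet{BBPS17}. Stationarity is not assumed.

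With risk-free rates $r_{f,t}$, $R_{f,t}=1+r_{f,t}>0$, and portfolio weights $\bw_t$, wealth evolves as
\[
W_{t+1}=W_t\{R_{f,t+1}+\bw_t^\top(\bX_{t+1}-r_{f,t+1}\bOne)\}.
\]
The rates are deterministic. The investor chooses the amounts $W_t\bw_t$ as unrestricted functions of the past in order to maximize $\E[-\exp(-\gamma W_T)]$, where $\gamma>0$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\preceq$ for the Loewner order. Fix a date $t<T$ and a state $\by_t$, let $h=T-t$, and abbreviate $[\bC]=\bI_h\otimes\bC$ for any matrix $\bC$. Define matrices $\bA_0,\bA_1$ with $k$ columns, matrices $\bD_0,\bD_1$ with $p$ columns, and vectors $\bb_1,\dots,\bb_h\in\mathbb R^{d+q}$ by
\[
(\bA_0,\bD_0)=\begin{pmatrix}\bI_d\\ \bNull_{q\times d}\end{pmatrix},\qquad
(\bA_1,\bD_1)=\begin{pmatrix}\bNull_{(d+1)\times d}\\ \bJ\end{pmatrix},\qquad
\bb_j=\begin{pmatrix}\by^0_j\\ \bff(\by^0_{j-1})\end{pmatrix},
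\]
where $\by_0^0=\by_t$ and $\by_j^0=(r_{f,t+j}\bOne^\top,\bNull^\top)^\top$ for $j\ge1$. These are stacked into $h$ block rows:
\[
\bb=\begin{pmatrix}\bb_1\\ \bb_2\\ \vdots\\ \bb_h\end{pmatrix},\qquad
\bA=\begin{pmatrix}\bA_0\\ \bA_1\\ \bNull\\ \vdots\end{pmatrix},\qquad
\bD=\begin{pmatrix}\bD_0&&&\\ \bD_1&\bD_0&&\\ &\ddots&\ddots&\\ &&\bD_1&\bD_0\end{pmatrix}.
\]
The parameters enter only through
\[
\bH=(\bI_d,-\bB)^\top\bSigma^{-1}(\bI_d,-\bB).
\]
To interpret this notation, consider a future path with excess return $\bx$ in the first period, zero excess returns afterwards, and predictors $\bz=(\bz_1^\top,\dots,\bz_h^\top)^\top$. Up to a constant, its negative log-density is $\frac12(\bb+\bA\bx+\bD\bz)^\top[\bH](\bb+\bA\bx+\bD\bz)$.

\begin{proposition}\label{prop1}
The matrix $\bD^\top[\bH]\bD$ is positive definite, and the optimal weights are $\bw_t=C_t\btheta_t(\bH)$, where $C_t=(\gamma W_t\prod_{i=t+2}^TR_{f,i})^{-1}$ and
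\begin{equation}\label{theta}
\btheta_t(\bH)=-\bA^\top\Big\{[\bH]-[\bH]\bD\big(\bD^\top[\bH]\bD\big)^{-1}\bD^\top[\bH]\Big\}\bb .
\end{equation}
For $p=0$ the term containing $\bD$ is absent.
\end{proposition}

This is an instance of the risk-sensitive certainty equivalence principle of \citet{Whi81}. We include a proof because, for $p\ge1$, it differs from Theorem 1 in the preprint version of \citet{BPS15}, whose equation (19) imposes $k+p$ conditions on $k$ weights. For example, take $k=p=1$, $h=2$, $\bPhi=\bNull$, $\bnu=(0,1)^\top$, zero interest rates, unit variances and correlation $1/2$. The returns are independent and centred, so the optimal position is zero, whereas that formula gives $-2C_t/3$.

Often \eqref{model} is assumed for the excess returns. All results then hold with $\by_j^0=\bNull$ for $j\ge1$. We call this the \emph{excess-return form} of the model.

\subsection{Posterior distribution of the portfolio weights}

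At time $t$ we observe $\by_{t-n},\dots,\by_t$, and the likelihood is taken conditionally on $\by_{t-n}$. The diffuse prior is $\pi(\bB,\bSigma)\propto(\det\bSigma)^{-(d+1)/2}$. The conjugate prior is
\[
\vecop(\bB)\,|\,\bSigma\sim\cN_{dq}\big(\vecop(\bB_0),\bG_0^{-1}\otimes\bSigma\big),\qquad
\bSigma^{-1}\sim\cW_d(d_0-d-1,\bS_0^{-1}),
\]
with positive definite $\bG_0,\bS_0$ and $d_0>2d$. For $p=0$, $q=1$ these are the priors of \citet{BBPS17}. Let $\bff_i=\bff(\by_{i-1})$ and, with sums over $i=t-n+1,\dots,t$,
\begin{gather*}
\bG=\bG_0+\sum\bff_i\bff_i^\top,\qquad
\hat\bB=\Big(\bB_0\bG_0+\sum\by_i\bff_i^\top\Big)\bG^{-1},\\
\bS=\bS_0+\sum(\by_i-\hat\bB\bff_i)(\by_i-\hat\bB\bff_i)^\top+(\hat\bB-\bB_0)\bG_0(\hat\bB-\bB_0)^\top .
\end{gather*}
The next result is the standard posterior of multivariate regression (see, e.g., \citealp{Zel71}; \citealp{KK97}).

\begin{proposition}\label{prop2}
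The posterior is given by
\begin{equation}\label{post}
\bSigma^{-1}\sim\cW_d(N,\bS^{-1}),\qquad
\vecop(\bB)\,|\,\bSigma\sim\cN_{dq}\big(\vecop(\hat\bB),\bG^{-1}\otimes\bSigma\big).
\end{equation}
\begin{enumerate}[(a)]
\item Under the diffuse prior, $N=n-q$, $\bG_0=\bNull$ and $\bS_0=\bNull$. Here we require that $n\ge d+q$ and that $\bG$ and $\bS$ are nonsingular.
\item Under the conjugate prior, $N=n+d_0-d-1$, for any $n\ge1$.
\end{enumerate}
\end{proposition}

In both cases $N\ge d$ and $N\ge(n-1)/2$. We use only \eqref{post} and $N\ge d$, so every statement below covers both priors. From now on, distributions and expectations are conditional on the data. Put
\[
\bLambda_1=\bS^{-1/2}(\bI_d,-\hat\bB),\qquad
\bLambda_2=(\bNull,\bG^{-1/2}),\qquad
\bLambda=\begin{pmatrix}\bLambda_1\\ \bLambda_2\end{pmatrix}.
\]
Let $\cE$ be a subspace of $\mathbb R^{d+q}$ which contains $\bb_1,\dots,\bb_h$ and the columns of $\bD_0$ and $\bD_1$. For $i=1,2$, let the $a_i$ columns of $\bU_i$ form an orthonormal basis of $\bLambda_i\cE$. Set
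\[
a=a_1+a_2,\qquad c=\min(a,d),\qquad \bU=\diag(\bU_1,\bU_2),\qquad \bP=\bU^\top\bLambda .
\]
Let $\bGamma$ be a $c\times a$ matrix with independent entries, which are zero below the diagonal, standard normal above it, and positive on it with
\begin{equation}\label{Gamma}
\Gamma_{ii}^2\sim\chi^2_{N-i+1}\quad(i\le a_1),\qquad
\Gamma_{ii}^2\sim\chi^2_{d-i+1}\quad(a_1<i\le c).
\end{equation}
A matrix with independent $\cN(0,1)$ entries is called standard normal.

\begin{theorem}\label{th1}
Let $\bN_1$ $(a_1\times d)$ and $\bN_2$ $(c\times q)$ be standard normal and let $\bXi\sim\cW_{c-a_1}(N-a_1,\bI)$. Let $\bO$ be uniformly distributed on the $d\times(c-a_1)$ matrices with $\bO^\top\bO=\bI$ and $\bO^\top\bU_1=\bNull$. Take these four matrices and $\bGamma$ to be independent, and put
\[
\bPsi=\bGamma\bP+\begin{pmatrix}\bN_1\\ \bXi^{1/2}\bO^\top\end{pmatrix}(\bI_d-\bU_1\bU_1^\top)\bLambda_1+\bN_2(\bI_q-\bU_2\bU_2^\top)\bLambda_2 .
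\]
\begin{enumerate}[(a)]
\item Let $\be_1,\dots,\be_h\in\mathbb R^c$ be the blocks of the residual in the least squares regression of $[\bGamma\bP]\bb$ on $[\bGamma\bP]\bD$, with $\be_2=\bNull$ if $h=1$. Then
\[
\bw_t\stackrel d=-C_t\big(\bA_0^\top\bPsi^\top\be_1+\bA_1^\top\bPsi^\top\be_2\big).
\]
For the smallest admissible $\cE$ we have $a\le3p+7$.
\item The identity $\btheta_s(\bH)\stackrel d=\btheta_s(\bPsi^\top\bPsi)$ holds jointly for all dates $s<T$ and states $\by_s$ whose vectors $\bb_j$ lie in $\cE$. In the predictive regression, one subspace of dimension $2p+2$ serves for all dates and all states.
\end{enumerate}
\end{theorem}

A draw of the whole weight vector thus needs $O((p+1)d)$ scalar random variables, while a draw of $(\bB,\bSigma)$ needs $d(d+1)/2+dq$. The only random linear system to be solved is block tridiagonal with blocks of size $p$. For the predictive regression, part (b) gives the posterior of the entire feedback strategy. If only some linear combinations of the weights are of interest, every ingredient except $\bGamma$ can be dropped.

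\begin{theorem}\label{th2}
Let $\bL$ be an $m\times k$ matrix of constants, and let $\cE$ also contain the columns of $\bA_0\bL^\top$ and $\bA_1\bL^\top$. Then
\[
\bL\bw_t\stackrel d=C_t\,\bL\,\btheta_t\big(\bP^\top\bGamma^\top\bGamma\bP\big).
\]
For the smallest such $\cE$ we have $a\le3(m+p)+7$.
\end{theorem}

The number of random variables in Theorem \ref{th2} is bounded independently of $k$, $n$ and $T$. We turn to the moments. The posterior mean of $\bH$ is (see Lemma \ref{lem3})
\[
\bar\bH=N\bLambda_1^\top\bLambda_1+d\,\bLambda_2^\top\bLambda_2 .
\]
For $\bl\in\mathbb R^k$ let
\[
\bu=\mathcal R\bA\bl,\qquad \bv=\mathcal R\bb,\qquad
\mathcal R=\bI-\bD\big(\bD^\top[\bar\bH]\bD\big)^{-1}\bD^\top[\bar\bH],
\]
where $\mathcal R=\bI$ if $p=0$. With the blocks $\bu_j,\bv_j\in\mathbb R^{d+q}$ of these vectors, define
\begin{equation}\label{Theta}
\bTheta=\bLambda\bTheta_0\bLambda^\top,\qquad
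\bTheta_0=\frac12\sum_{j=1}^h(\bu_j\bv_j^\top+\bv_j\bu_j^\top).
\end{equation}
Square matrices of order $d+q$ are partitioned into blocks of sizes $d$ and $q$.

\begin{theorem}\label{th3}
\begin{enumerate}[(a)]
\item For every $p$ there is an $\epsilon>0$ with $\E\exp(\epsilon|\bw_t|)<\infty$. In particular, the Bayes estimate $\E\bw_t$ and the posterior covariance matrix exist.
\item If $p=0$, then for all $\bl$ such that $\bI+2\bTheta$ is positive definite,
\[
\E\exp(\bl^\top\bw_t/C_t)=\det(\bI+2\bTheta)^{-N/2}\det(\bI+2\bTheta_{22})^{(N-k)/2}.
\]
Moreover, $\E\bw_t=C_t\btheta_t(\bar\bH)$ and
\[
\Var(\bw_t)=C_t^2\big\{N\,\mathcal C(\bLambda^\top\bLambda)-(N-k)\,\mathcal C(\bLambda_2^\top\bLambda_2)\big\},
\]
where
$\mathcal C(\bQ)=\sum_{i,j=1}^{\min(h,2)}\bA_{i-1}^\top\{(\bb_i^\top\bQ\bb_j)\bQ+\bQ\bb_j\bb_i^\top\bQ\}\bA_{j-1}$.
\end{enumerate}
\end{theorem}

\subsection{Normal approximation for many assets and long horizons}

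The approximation involves three numbers, all computable from the data. The first two are
\begin{gather}
\sigma^2=2N\|\bTheta_{11}\|_F^2+4N\|\bTheta_{12}\|_F^2+2d\|\bTheta_{22}\|_F^2,\label{sigma}\\
\tau=\Big(\sum_{j=1}^h|\bLambda\bu_j|\Big)\max_{j\le h}|\bLambda\bv_j|.\nonumber
\end{gather}
The third is a condition number. It is the smallest $\kappa\ge1$ such that
\[
N[\bUps]\preceq\kappa\,\bD^\top[\bar\bH]\bD,\qquad
\bUps=\bD_0^\top\bLambda^\top\bLambda\bD_0+\bD_1^\top\bLambda^\top\bLambda\bD_1,
\]
with $\kappa=1$ if $p=0$. We denote the total variation distance by $\dTV$.

\begin{theorem}\label{th4}
There is an absolute constant $c_0$ such that the following holds for all $k,p,q,n,T$, all data, and all $\bl$ with $\sigma>0$.
\begin{enumerate}[(a)]
\item If $\mathrm{med}$ is a posterior median of $\bl^\top\bw_t$, then
\[
\dTV\big(\bl^\top\bw_t,\ \cN(\mathrm{med},C_t^2\sigma^2)\big)\le c_0\,\kappa^3\sqrt{p+1}\;\frac\tau\sigma .
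\]
\item With the explicit centre $\bar\bw_t=C_t\btheta_t(\bar\bH)$,
\[
\dTV\big(\bl^\top\bw_t,\ \cN(\bl^\top\bar\bw_t,C_t^2\sigma^2)\big)\le c_0\,\kappa^3(p+1)\,\frac\tau\sigma .
\]
\end{enumerate}
\end{theorem}

Next we give conditions under which $\kappa$ is bounded and $\tau/\sigma$ is of order $N^{-1/2}$. Let $\hat\bnu$ and $\hat\bPhi$ be formed from $\hat\bB$. Let $\hat\bPhi_{xz}$ $(k\times p)$ and $\hat\bPhi_{zz}$ $(p\times p)$ be the two blocks in the last $p$ columns of $\hat\bPhi$. For a constant $M\ge1$ we consider:
\begin{enumerate}
\item[(A1)] The eigenvalues of $\bS/N$ and $\bG/N$ lie in $[1/M,M]$, and $\|\hat\bB\|\le M$.
\item[(A2)] There is a $p\times k$ matrix $\bV$ with $\|\bV\|\le M$ and $\sum_{j=0}^{h-1}\|(\hat\bPhi_{zz}+\bV\hat\bPhi_{xz})^j\|\le M$.
\end{enumerate}
Condition (A2) is a quantitative form of detectability in the sense of control theory. It is void for $p=0$, and it holds for all horizons if $\|\hat\bPhi_{zz}\|\le1-1/M$. It also admits predictors with unit or explosive roots, provided that the corresponding components affect the returns.

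\begin{theorem}\label{th5}
Consider the excess-return form and assume (A1) and (A2). Let $\hat\by=\hat\bB\bff(\by_t)$ be the one-step forecast, and suppose that the vector $\hat\bx$ of its first $k$ components is nonzero. Then, for all $\bl\neq\bNull$, we have $\sigma>0$ and
\[
\kappa\le c_M,\qquad \frac\tau\sigma\le\frac{c_M}{\sqrt N}\,\frac{1+|\hat\by|}{|\hat\bx|},
\]
where $c_M$ depends only on $M$. Hence, if $M$ and $(1+|\hat\by|)/|\hat\bx|$ stay bounded, the distances in Theorem \ref{th4}(a) and (b) are
\[
O\Big(\sqrt{(p+1)/N}\Big)\qquad\text{and}\qquad O\Big((p+1)/\sqrt N\Big),
\]
respectively, uniformly in $\bl$, in the number of assets and in the horizon.
\end{theorem}

Under these conditions the posterior is asymptotically normal whenever $p=o(N)$. The number of assets may be proportional to the sample size and the horizon may grow arbitrarily fast. If $p=o(\sqrt N)$, then $\bl^\top\bar\bw_t\pm z_{1-\alpha/2}|C_t|\sigma$, with $z_{1-\alpha/2}$ the normal quantile, is a credible interval of asymptotic level $1-\alpha$ which needs no simulation. In comparison, Theorem 5 of \citet{BBPS17} concerns independent returns and fixed $k$, and gives no rate.

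\section{Special cases and sharpness}

\subsection{Independent returns}

Let $p=0$, $q=1$ and $\hat\bmu=\hat\bB-r_{f,t+1}\bOne$, so that $\bG=G$ is a scalar. Then $2\bTheta=\balpha\bbeta^\top+\bbeta\balpha^\top$ with $\balpha=\bLambda\bA_0\bl$ and $\bbeta=\bLambda\bb_1$. We have $\bTheta_{22}=0$ and $\det(\bI+2\bTheta)=(1+\balpha^\top\bbeta)^2-|\balpha|^2|\bbeta|^2$. Comparing moment generating functions in Theorem \ref{th3} gives
\begin{equation}\label{iid}
\bw_t/C_t\stackrel d=\eta\,\bS^{-1}\hat\bmu+\sqrt\eta\,\Big\{(\hat\bmu^\top\bS^{-1}\hat\bmu+G^{-1})\bS^{-1}-\bS^{-1}\hat\bmu\hat\bmu^\top\bS^{-1}\Big\}^{1/2}\bz_0,
\end{equation}
with independent $\eta\sim\chi^2_N$ and $\bz_0\sim\cN_k(\bNull,\bI)$. Products of this kind are the subject of \citet{Yon22}, and we do not claim \eqref{iid} as new. It yields
\[
\Var(\bw_t)=C_t^2N\big\{\bS^{-1}\hat\bmu\hat\bmu^\top\bS^{-1}+(\hat\bmu^\top\bS^{-1}\hat\bmu+G^{-1})\bS^{-1}\big\}.
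\]
This corrects Theorem 4 in the preprint version of \citet{BBPS17}. In particular, the factor $(k-1)/k$ in their asymptotic covariance matrix should be one.

\subsection{Autoregressive returns}

Let $p=0$, $\bJ=\bI_k$ and $h\ge2$ in the excess-return form. Then \eqref{theta} reads
\[
\bw_t=C_t\{\bSigma^{-1}(\bnu+\bPhi\bx_t)-\bPhi^\top\bSigma^{-1}\bnu\}.
\]
Let $\bar\bx_-$ and $\bS_-$ be the mean and the centred scatter matrix of $\bx_{t-n},\dots,\bx_{t-1}$. Under the diffuse prior the lower left block of $\bG^{-1}$ is $-\bS_-^{-1}\bar\bx_-$, so Theorem \ref{th3} gives
\[
\E\bw_t=C_t\big\{N\bS^{-1}(\hat\bnu+\hat\bPhi\bx_t)-N\hat\bPhi^\top\bS^{-1}\hat\bnu+k\,\bS_-^{-1}\bar\bx_-\big\}.
\]
For independent returns the Bayes estimate equals the plug-in estimate. Here it contains a further term, which is $k/(n-1)$ times the sample portfolio of an investor who treats the lagged returns as independent. This term matters when $k$ is comparable with $n$.

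\subsection{Sharpness of the normal approximation}

The first example below shows that the order $(p+1)/\sqrt N$ for the explicit centre is optimal. The second shows that (A2) cannot be omitted. Both use the excess-return form with $C_t=1$, and we specify the parameters of \eqref{post} directly.

\begin{proposition}\label{prop3}
\begin{enumerate}[(a)]
\item Let $h=q=1$, $\bS=N\bI_d$ and $\bG=N$, and let $\hat\bB$ and $\bl$ be first unit vectors. Then (A1) and (A2) hold with $M=1$, and $|\hat\bx|=|\hat\by|=1$. There is an absolute constant $c_1>0$ such that, for all large $N$ and all $p$, the distance in Theorem \ref{th4}(b) is at least $c_1\min\{1,(p+1)/\sqrt N\}$.
\item Let $k=p=1$, $\bJ=(0,1)$, $\bJ\by_t=0$, $\hat\bB=\bI_2$, $\bG=N\bI_2$ and $N\bS^{-1}=\left(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\right)$ with $0<|\varrho|<1$. Then (A1) holds with a fixed $M$, and $|\hat\bx|=|\hat\by|=1$. As first $h\to\infty$ and then $N\to\infty$, the posterior of the weight converges weakly to the law of $1-\varrho\cos\varphi$, where $\varphi$ is uniform on $[0,2\pi]$.
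\end{enumerate}
\end{proposition}

In part (b) the estimated predictor is a random walk with no estimated effect on expected returns. The posterior of the parameters concentrates at a point, but the posterior of the long-horizon weight tends to an arcsine law on $[1-|\varrho|,1+|\varrho|]$. Hence no normal approximation is valid uniformly in the horizon.

\section{Summary}

We have derived stochastic representations for the posterior of the multi-period exponential utility portfolio when returns are predictable and some predictors cannot be traded. The randomness in a given weight reduces to a triangular matrix whose size is governed by the number of predictors alone. This reduction yields a total variation bound for the normal approximation which, under the conditions of Theorem \ref{th5}, is uniform in the number of assets and in the horizon.

As in \citet{BBPS17}, the object of inference is the strategy that is optimal for the true parameters, and all statements are conditional on the data. We have not studied the frequentist coverage of the credible intervals or their empirical performance. We also do not know whether the factor $\sqrt{p+1}$ in Theorem \ref{th4}(a) can be reduced.

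\section{Appendix}

\subsection{Proofs of the theorems}

We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Bartlett decomposition} \citep[Theorem 3.2.14]{Mui82}. The upper triangular Cholesky factor of a $\cW_d(N,\bI)$ matrix has independent entries, standard normal above the diagonal and $\chi_{N-i+1}$ at position $(i,i)$. The triangular or trapezoidal factor in the QR decomposition of a standard normal matrix with $N$ rows has the same description.
\item[(F2)] The $j$ singular values of an $i\times j$ standard normal matrix lie within $\sqrt j+s$ of $\sqrt i$ with probability at least $1-2e^{-s^2/2}$ \citep[Theorem II.13]{DS01}.
\item[(F3)] If a random vector has density $e^{-V}$ on an open convex set and $\nabla^2V\succeq\bI$, then $\Var g\le\E|\nabla g|^2$ for Lipschitz $g$ \citep{BL76}.
\item[(F4)] For an integrable random variable $\xi$, the distance $\dTV(\xi,\cN(0,1))$ is at most the supremum of $|\E\{\phi'(\xi)-\xi\phi(\xi)\}|$ over continuously differentiable $\phi$ with $|\phi|,|\phi'|\le2$. This is Theorem 3.3.1 of \citet{NP12}, applied to continuous test functions.
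\end{enumerate}

Let $\mathcal Q_d(N)$ be the law on $d\times d$ matrices with density proportional to $|\det\bR|^{N-d}\exp(-\|\bR\|_F^2/2)$. It is invariant under transposition and under orthogonal multiplication from either side. The change of variables $\bR\mapsto\bR^\top\bR$ contributes a factor $\det(\bR^\top\bR)^{-1/2}$ \citep[Theorem 2.1.14]{Mui82}, so $\bR^\top\bR\sim\cW_d(N,\bI)$.

\begin{lemma}\label{lem1}
Let $\bF_1$ be any random $d\times d$ matrix with $\bF_1^\top\bF_1\sim\cW_d(N,\bI)$, and let $\bF_2$ be an independent $d\times q$ standard normal matrix. Put $\bF=(\bF_1,\bF_2)$ and $\bK=\bF^\top\bF$. Then $\bH\stackrel d=\bLambda^\top\bK\bLambda$.
\end{lemma}

\begin{proof}
Set $\bSigma^{-1}=\bS^{-1/2}\bF_1^\top\bF_1\bS^{-1/2}$ and $\bB=\hat\bB-\bS^{1/2}\bF_1^{-1}\bF_2\bG^{-1/2}$. This pair has the law \eqref{post}, and $\bF_1\bS^{-1/2}(\bI_d,-\bB)=\bF\bLambda$.
\end{proof}

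Since $\bLambda$ is invertible, the law of $\bK$ does not depend on the choice of $\bF_1$. From now on we take $\bH=\bLambda^\top\bK\bLambda$.

\begin{lemma}\label{lem2}
We have $(\bH\bx)_{\bx\in\cE}\stackrel d=(\bPsi^\top\bPsi\bx)_{\bx\in\cE}$ and $\bU^\top\bK\bU\stackrel d=\bGamma^\top\bGamma$. Moreover, $\bPsi\bx=\bGamma\bP\bx$ for $\bx\in\cE$.
\end{lemma}

\begin{proof}
The law of $\bK$ is invariant under conjugation by block diagonal orthogonal matrices. We may therefore use coordinates in which $\bU_i$ consists of the first $a_i$ unit vectors. By (F1) we may choose
\[
\bF=\left(\begin{array}{cc|cc}\bGamma_{11}&\bN_{11}&\bGamma_{12}&\bN_{12}\\ \bNull&\bR&\bN_{21}&\bN_{22}\end{array}\right),
\]
with row blocks of sizes $a_1,d-a_1$ and column blocks of sizes $a_1,d-a_1,a_2,q-a_2$. All blocks are independent, $\bGamma_{11}$ is the Bartlett factor of $\cW_{a_1}(N,\bI)$, $\bR\sim\mathcal Q_{d-a_1}(N-a_1)$, and the other nonzero blocks are standard normal.

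Multiply the second block row by an orthogonal matrix, depending only on $\bN_{21}$, which makes $\bN_{21}$ upper trapezoidal with positive diagonal. This does not change $\bK$. Given $\bN_{21}$, it does not change the law of $(\bR,\bN_{22})$, so the blocks remain independent. By (F1), the first $c$ rows of $\bF\bU$ now form a matrix $\bGamma$ as in \eqref{Gamma}, and its other rows vanish. Thus $\bK\bU=\tilde\bF^\top\tilde\bF\bU$ and $\tilde\bF\bU=\bGamma$, where $\tilde\bF$ consists of the first $c$ rows of $\bF$.

Let $\bR_1$ consist of the first $c-a_1$ rows of $\bR$. Since $\bR\bR^\top\stackrel d=\bR^\top\bR$, we have $\bXi:=\bR_1\bR_1^\top\sim\cW_{c-a_1}(N-a_1,\bI)$. By invariance from the right, the orthonormal rows of $\bXi^{-1/2}\bR_1$ are uniformly distributed and independent of $\bXi$. Hence $\tilde\bF\bLambda$ has the law of $\bPsi$. The claims follow because $\bLambda\bx=\bU\bP\bx$ for $\bx\in\cE$.
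\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Formula \eqref{theta} involves $\bH$ only through $[\bH]\bb$ and $[\bH]\bD$, hence only through its restriction to $\cE$. Lemma \ref{lem2} gives the joint identity in (b) and shows that $\bD^\top[\bPsi^\top\bPsi]\bD$ is almost surely invertible. Further, $\btheta_t(\bPsi^\top\bPsi)=-\bA^\top[\bPsi]^\top\be$, where $\be$ is the residual in the regression of $[\bPsi]\bb=[\bGamma\bP]\bb$ on $[\bPsi]\bD=[\bGamma\bP]\bD$. This is the formula in (a).

Let $\mathbf i$ be the $(d+1)$-th unit vector. For $j\ge2$ the vector $\bb_j$ lies in the span of $\mathbf i$, $\bA_0\bOne$ and $\bA_1\bOne$. The smallest $\cE$ therefore has $a_1\le2p+4$. Since $\bLambda_2\bA_0=\bNull$ and $\bLambda_2\bD_0=\bNull$, it has $a_2\le p+3$. In the predictive regression $\bA_1=\bNull$, and for every date and state all $\bb_j$ lie in the span of $\mathbf i$, $\bA_0\bOne$ and the columns of $\bD_0$ and $\bD_1$.
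\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The vector $\bL\btheta_t(\bH)$ depends only on the numbers $\bx^\top\bH\bx'$ with $\bx,\bx'\in\cE$. By Lemma \ref{lem2} they are jointly distributed as $\bx^\top\bP^\top\bGamma^\top\bGamma\bP\bx'$. The additional vectors increase $a_1$ by at most $2m$ and $a_2$ by at most $m$.
\end{proof}

The next lemma uses the action of block triangular matrices, a device familiar from the theory of Riesz distributions (see \citealp{HL01}). For any symmetric $\bTheta$, let $\sigma^2(\bTheta)$ be the right-hand side of \eqref{sigma}, and put
\[
\bar\bK=\diag(N\bI_d,d\bI_q),\qquad
\bTheta_\triangle=\begin{pmatrix}\bTheta_{11}&2\bTheta_{12}\\ \bNull&\bTheta_{22}\end{pmatrix},\qquad
\ell=\tr\{\bTheta(\bK-\bar\bK)\}.
\]
Take $\bF_1\sim\mathcal Q_d(N)$. For a function $g$ of $\bF$, let $\dot g$ be the derivative of $g(\bF e^{s\bTheta_\triangle})$ at $s=0$. If $g$ is a Lipschitz function of $\bK$, then $\dot g$ exists almost surely by Rademacher's theorem, since $\bF$ has a density.

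\begin{lemma}\label{lem3}
\begin{enumerate}[(a)]
\item If $\bI-2\bTheta$ is positive definite, then
\[
\E e^{\tr(\bTheta\bK)}=\det(\bI-2\bTheta)^{-N/2}\det(\bI-2\bTheta_{22})^{(N-d)/2}.
\]
\item $\E(\ell g)=\E\dot g$ for every Lipschitz function $g$ of $\bK$.
\item $\E\bK=\bar\bK$, $\Var\ell=\E\dot\ell=\sigma^2(\bTheta)$, and $\Var\dot\ell\le32\|\bTheta\|^2\sigma^2(\bTheta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For invertible $\bC$ with $\bC_{21}=\bNull$, a linear change of variables gives
\begin{equation}\label{cov}
\E g(\bF\bC)=|\det\bC_{11}|^{-N}|\det\bC_{22}|^{-d}\,
\E\Big\{g(\bF)\exp\big(\tfrac12\|\bF\|_F^2-\tfrac12\|\bF\bC^{-1}\|_F^2\big)\Big\}.
\end{equation}
For (a), take $g=1$ and an upper triangular $\bC$ with $\bC^{-1}\bC^{-\top}=\bI-2\bTheta$, and note that $\bC_{22}^{-1}\bC_{22}^{-\top}=\bI-2\bTheta_{22}$.

For (b), put $\bC=e^{s\bTheta_\triangle}$ and differentiate \eqref{cov} at $s=0$. The derivative of the weight on the right is $-N\tr\bTheta_{11}-d\tr\bTheta_{22}+\tr(\bK\bTheta_\triangle)=\ell$. For small $s$, the difference quotients on both sides are dominated by a multiple of the integrable function $(1+\|\bF\|_F^4)\exp(\|\bF\|_F^2/4)$.

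For (c), the choice $g=1$ in (b) gives $\E\bK=\bar\bK$. Since $\dot\bK=\bTheta_\triangle^\top\bK+\bK\bTheta_\triangle$, we have $\dot\ell=\tr(\bTheta'\bK)$ with $\bTheta'=\bTheta_\triangle\bTheta+\bTheta\bTheta_\triangle^\top$. The blocks of this symmetric matrix are
\[
\bTheta'_{11}=2\bTheta_{11}^2+4\bTheta_{12}\bTheta_{21},\qquad
\bTheta'_{12}=\bTheta_{11}\bTheta_{12}+3\bTheta_{12}\bTheta_{22},\qquad
\bTheta'_{22}=2\bTheta_{22}^2 .
\]
The choice $g=\ell$ gives $\Var\ell=\E\dot\ell=\tr(\bTheta'\bar\bK)=\sigma^2(\bTheta)$. Applying this variance formula to $\bTheta'$, we get
\[
\Var\dot\ell=\sigma^2(\bTheta')\le\|\bTheta\|^2\big(16N\|\bTheta_{11}\|_F^2+128N\|\bTheta_{12}\|_F^2+8d\|\bTheta_{22}\|_F^2\big),
\]
which is at most $32\|\bTheta\|^2\sigma^2(\bTheta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The matrix in braces in \eqref{theta} lies between $\bNull$ and $[\bH]$. Hence $|\btheta_t(\bH)|\le\|[\bLambda]\bA\|\,|[\bLambda]\bb|\,\tr\bK$, and $\tr\bK\sim\chi^2_{d(N+q)}$. This proves (a). If $p=0$, then $\bl^\top\btheta_t(\bH)=-\tr(\bTheta\bK)$ with $\bTheta$ from \eqref{Theta}. Part (b) follows from Lemma \ref{lem3}, because $\sigma^2=2N\tr\bTheta^2-2(N-k)\tr\bTheta_{22}^2$, where $2\tr\bTheta^2=\bl^\top\mathcal C(\bLambda^\top\bLambda)\bl$ and $2\tr\bTheta_{22}^2=\bl^\top\mathcal C(\bLambda_2^\top\bLambda_2)\bl$.
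\end{proof}

For Theorem \ref{th4}, let $\cE$ be the smallest subspace in Theorem \ref{th2} with $\bL=\bl^\top$. Then
\begin{equation}\label{dims}
a\le10(p+1),\qquad p+1\le d\le N .
\end{equation}
Put $\bPi=\bU\bU^\top$ and $\bDelta=\bPi(\bK-\bar\bK)\bPi/N$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

\begin{lemma}\label{lem4}
$\E\|\bDelta\|^2\lesssim(p+1)/N$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem2}, the three distinct blocks of $\bU^\top(\bK-\bar\bK)\bU$ are distributed as
\[
\bGamma_{11}^\top\bGamma_{11}-N\bI,\qquad \bGamma_{11}^\top\bGamma_{12},\qquad (\bF_2\bU_2)^\top\bF_2\bU_2-d\bI .
\]
Write $\bGamma_{11}=\sqrt N\bI+\bGamma_0$. The strictly upper triangular part of $\bGamma_0$ is a conditional expectation of a square standard normal matrix. By Jensen's inequality and (F2), its norm has fourth moment $\lesssim a^2$. On the diagonal,
\[
|\Gamma_{ii}-\sqrt N|\le N^{-1/2}\big(|\Gamma_{ii}^2-\E\Gamma_{ii}^2|+a\big),
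\]
so the maximum over $i\le a_1$ has fourth moment $\lesssim a+a^4/N^2\lesssim a^2$. Hence $\E\|\bGamma_0\|^4\lesssim a^2$.

The first block has norm at most $2\sqrt N\|\bGamma_0\|+\|\bGamma_0\|^2$, and the second at most $(\sqrt N+\|\bGamma_0\|)\|\bGamma_{12}\|$. Both bounds have second moment $\lesssim Na+a^2$. By (F2), the norm of the third block has second moment $\lesssim da+a^2$. Now use \eqref{dims}.
\end{proof}

The following lemma is a simple version of the bound of \citet{DMS84}.

\begin{lemma}\label{lem5}
If $\bQ$ is symmetric and block tridiagonal with $\alpha\bI\preceq\bQ\preceq\beta\bI$ and $\alpha>0$, then $\sum_j\|(\bQ^{-1})_{ij}\|\le2\beta/\alpha^2$ for every block row $i$.
\end{lemma}

\begin{proof}
In the series $\bQ^{-1}=\beta^{-1}\sum_{r\ge0}(\bI-\bQ/\beta)^r$, the terms with $r<|i-j|$ do not contribute to block $(i,j)$. Hence $\|(\bQ^{-1})_{ij}\|\le\alpha^{-1}(1-\alpha/\beta)^{|i-j|}$. Summing over $j$ gives the claim.
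\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\emph{Step 1: an exact expansion.} Put $\tilde\bu=[\bLambda]\bu$, $\tilde\bv=[\bLambda]\bv$ and $\tilde\bD=[\bLambda]\bD[\bUps^{-1/2}]$. The columns of all their blocks lie in the range of $\bPi$. Each block of $\tilde\bD$ has norm at most one, and $\|\tilde\bD\|^2\le2$. For symmetric $\bDelta$ with $\|\bDelta\|\le1/(4\kappa)$ define
\[
\bQ(\bDelta)=\tilde\bD^\top[\bar\bK/N+\bDelta]\tilde\bD,\qquad
\cG(\bDelta)=\tilde\bD\,\bQ(\bDelta)^{-1}\tilde\bD^\top,
\]
with $\cG=\bNull$ if $p=0$. The definition of $\kappa$ and $\bar\bK\preceq N\bI$ give $(2\kappa)^{-1}\bI\preceq\bQ(\bDelta)\preceq3\bI$. Let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ be the operator norms induced by the block norms $\sum_j|\bx_j|$ and $\max_j|\bx_j|$. By Lemma \ref{lem5},
\begin{equation}\label{green}
\|\cG(\bDelta)\|_1\le96\kappa^2,\qquad \|\cG(\bDelta)\|_\infty\le96\kappa^2 .
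\end{equation}

The matrix in braces in \eqref{theta} is symmetric and annihilates the range of $\bD$. In $\bl^\top\btheta_t(\bH)$ we may therefore replace $\bA\bl$ by $\bu$ and $\bb$ by $\bv$. Since $\bD^\top[\bar\bH]\bu=\bD^\top[\bar\bH]\bv=\bNull$, we obtain, on the event $\|\bDelta\|\le1/(4\kappa)$,
\begin{equation}\label{expand}
\bl^\top\btheta_t(\bH)=\bl^\top\btheta_t(\bar\bH)-\ell+\rho_0(\bDelta),\qquad
\rho_0(\bDelta)=N\tilde\bu^\top[\bDelta]\,\cG(\bDelta)\,[\bDelta]\tilde\bv .
\end{equation}
Here $\ell$ is formed with $\bTheta$ from \eqref{Theta}. Note that $\|\bTheta\|_F\le\tau$, and hence $\sigma^2\le2N\tau^2$.

\emph{Step 2: truncation of the remainder.} By \eqref{green}, $|\rho_0|\lesssim\kappa^2N\tau\|\bDelta\|^2$. The derivative of $\cG$ in a direction $\bDelta'$ is $-\cG[\bDelta']\cG$. The derivative of $\rho_0$ in that direction is therefore bounded by a constant times
\[
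N\tau\big(\kappa^2\|\bDelta\|+\kappa^4\|\bDelta\|^2\big)\|\bDelta'\|\lesssim\kappa^3N\tau\|\bDelta\|\,\|\bDelta'\| .
\]
Let $\rho=\rho_0\min\{1,2-8\kappa\|\bDelta\|\}$ if $\|\bDelta\|\le1/(4\kappa)$, and $\rho=0$ otherwise. Then $\rho$ is Lipschitz, it equals $\rho_0$ for $\|\bDelta\|\le1/(8\kappa)$, and
\begin{equation}\label{lip}
|\rho(\bDelta)|\lesssim\kappa^2N\tau\|\bDelta\|^2,\qquad
\operatorname{Lip}\rho(\bDelta)\lesssim\kappa^3N\tau\|\bDelta\|,
\end{equation}
where $\operatorname{Lip}$ is the local Lipschitz constant for the spectral norm. Lemma \ref{lem4}, Markov's inequality and $N^{-1/2}\le\sqrt2\,\tau/\sigma$ give
\begin{equation}\label{mean}
|\E\rho|\lesssim\kappa^2(p+1)\tau,\qquad
\mathbb P\{\|\bDelta\|>1/(8\kappa)\}\lesssim\kappa\sqrt{p+1}\,\tau/\sigma .
\end{equation}

\emph{Step 3: the variance of $\rho$.} By Lemma \ref{lem2}, $\bDelta\stackrel d=\bU(\bGamma^\top\bGamma-\bU^\top\bar\bK\bU)\bU^\top/N$. All degrees of freedom in \eqref{Gamma} are at least one, so the nonzero entries of $\bGamma$ satisfy the assumption of (F3). On the support of $\rho$ we have $\|\bGamma\|^2\le2N$. There, the derivative of $\bDelta$ in a direction $\bGamma'$ has norm $\lesssim N^{-1/2}\|\bGamma'\|_F$. By \eqref{lip} and Lemma \ref{lem4},
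\begin{equation}\label{var}
\Var\rho\lesssim\kappa^6N\tau^2\,\E\|\bDelta\|^2\lesssim\kappa^6(p+1)\tau^2 .
\end{equation}

\emph{Step 4: a bound for $\dot\rho$.} The projection $\bPi$ is block diagonal and $\bTheta=\bPi\bTheta\bPi$. Hence $\bPi$ commutes with $\bar\bK$, and $\bTheta_\triangle=\bPi\bTheta_\triangle\bPi$. It follows that $\dot\bDelta$ is the sum of $(\bar\bK/N+\bDelta)\bTheta_\triangle$ and its transpose. From \eqref{sigma} and $d\le N$ we have $\|\bar\bK\bTheta_\triangle\|_F^2\le N\sigma^2$ and $\|\bTheta_\triangle\|_F^2\le\sigma^2/d$. Thus $\|\dot\bDelta\|\le2\sigma(N^{-1/2}+d^{-1/2}\|\bDelta\|)$. By \eqref{lip}, Lemma \ref{lem4} and \eqref{dims},
\begin{equation}\label{dot}
\E|\dot\rho|\lesssim\kappa^3\tau\sigma\Big(\sqrt{p+1}+\frac{p+1}{\sqrt d}\Big)\lesssim\kappa^3\sqrt{p+1}\,\tau\sigma .
\end{equation}

\emph{Step 5: Stein's method.} Let $\xi=(\ell-\rho+\E\rho)/\sigma$ and let $\phi$ be as in (F4). Lemma \ref{lem3}(b) with $g=\phi(\xi)$ gives
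\[
\E\{\xi\phi(\xi)\}=\sigma^{-2}\E\{\phi'(\xi)(\dot\ell-\dot\rho)\}-\sigma^{-1}\E\{(\rho-\E\rho)\phi(\xi)\}.
\]
By (F4), Lemma \ref{lem3}(c), \eqref{var} and \eqref{dot},
\[
\dTV(\xi,\cN(0,1))\le\frac2{\sigma^2}\Big(\sqrt{\Var\dot\ell}+\E|\dot\rho|\Big)+\frac2\sigma\sqrt{\Var\rho}\lesssim\kappa^3\sqrt{p+1}\,\frac\tau\sigma .
\]
Put $\mu_*=\bl^\top\btheta_t(\bar\bH)+\E\rho$. By \eqref{expand}, $\bl^\top\btheta_t(\bH)=\mu_*-\sigma\xi$ whenever $\|\bDelta\|\le1/(8\kappa)$. With \eqref{mean} we conclude that
\[
\epsilon:=\dTV\big(\bl^\top\btheta_t(\bH),\cN(\mu_*,\sigma^2)\big)\lesssim\kappa^3\sqrt{p+1}\,\tau/\sigma .
\]

Let $F_0$ be the standard normal distribution function. Shifting the mean of $\cN(\mu_*,\sigma^2)$ by $\delta\sigma$ changes this law by $2F_0(|\delta|/2)-1\le|\delta|$ in total variation. Together with \eqref{mean}, this proves (b). If $\mu_*+\delta\sigma$ is a median of $\bl^\top\btheta_t(\bH)$, then $|F_0(\delta)-1/2|\le\epsilon$, so the shift costs at most $2\epsilon$. This proves (a).
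\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
In this proof the constants in $\lesssim$ and $\gtrsim$ may depend on $M$. Put $\bE=(\bI_d,-\hat\bB)$. By (A1), the singular values of $\sqrt N\bLambda$ are bounded above and away from zero, and $\bar\bH\succeq M^{-1}\bE^\top\bE$.

Given $\bz_1,\dots,\bz_h\in\mathbb R^p$, let $\bz_0=\bNull$ and $\be_j=\bE(\bD_0\bz_j+\bD_1\bz_{j-1})$. Then
\[
\bz_j=(\hat\bPhi_{zz}+\bV\hat\bPhi_{xz})\bz_{j-1}+(\bV,\bI_p)\be_j .
\]
Young's convolution inequality and (A2) give $|\bz|^2\lesssim\sum_j|\be_j|^2\lesssim\bz^\top\bD^\top[\bar\bH]\bD\bz$. As $\|N\bUps\|\lesssim1$, we get $\kappa\lesssim1$.

We have $[\bLambda](\bI-\mathcal R)=\cG(\bNull)[\bar\bK/N][\bLambda]$, so \eqref{green} bounds both $\|\bI-\mathcal R\|_1$ and $\|\bI-\mathcal R\|_\infty$. In particular, $\sum_j|\bu_j|\lesssim|\bl|$. Since $\bLambda_2\bD_0=\bNull$, the vector $\bb_1$ enters $(\bI-\mathcal R)\bb$ only through $\bE\bb_1=-\hat\by$, and it may be replaced there by $(-\hat\by^\top,\bNull^\top)^\top$. Moreover, $|\bb_j|=1$ for $j\ge2$. With $\omega=1+|\hat\by|$ we obtain
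\[
\max_j|\bv_j-\bb_j|\lesssim\omega\lesssim|\bb_1|,\qquad\text{and so}\qquad \tau\lesssim|\bl|\,|\bb_1|/N .
\]

On the other hand, $\sigma^2\ge2N\|\bLambda_1\bTheta_0\bLambda^\top\|_F^2\gtrsim\|\bE\bTheta_0\|^2/N$. We bound the last norm from below in two ways. First, $\bA_0^\top\bv_j=\bNull$ for all $j$, $\bA_0^\top\bu_1=\bl$, and $\bA_0^\top\bu_j=\bNull$ for $j\ge2$. Hence $2\bE\bTheta_0\bA_0\bl=|\bl|^2\bE\bv_1$. The first $k$ components of $\bE\bv_1$ equal $-\hat\bx$, so
\[
2\|\bE\bTheta_0\|\ge|\bl|\,|\hat\bx|>0 .
\]
Second, the bounds on $\bu$ and $\bv$ show that $\|2\bE\bTheta_0-\bE\bu_1\bb_1^\top\|\lesssim|\bl|\,\omega$, and the first $k$ components of $\bE\bu_1$ equal $\bl$. Therefore
\[
|\bl|\,|\bb_1|\lesssim\|\bE\bTheta_0\|+|\bl|\,\omega\lesssim\frac\omega{|\hat\bx|}\|\bE\bTheta_0\|\lesssim\frac\omega{|\hat\bx|}\sqrt N\sigma .
\]
Combining this with the bound on $\tau$ completes the proof.
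\end{proof}

\subsection{Proofs of Propositions \ref{prop1} and \ref{prop3}}

\begin{proof}[Proof of Proposition \ref{prop1}]
Here the parameters are fixed. If $\bz^\top\bD^\top[\bH]\bD\bz=0$, then $\bz_j=\bPhi_{zz}\bz_{j-1}$ for all $j$, with $\bz_0=\bNull$. Hence $\bz=\bNull$.

Put $\bvt_s=\bw_s/C_s$. Then
\[
\gamma W_T=\gamma W_t\prod_{i=t+1}^TR_{f,i}+\sum_{s=t}^{T-1}\bvt_s^\top(\bX_{s+1}-r_{f,s+1}\bOne).
\]
Let $g_T=0$ and, for $t<T$,
\[
\psi(\bx)=\min_{\bz}\tfrac12(\bb+\bA\bx+\bD\bz)^\top[\bH](\bb+\bA\bx+\bD\bz),\qquad g_t(\by_t)=\psi(\bNull).
\]
Both are convex quadratic polynomials, and $\nabla\psi(\bNull)=-\btheta_t(\bH)$. Minimizing first over $\bz_2,\dots,\bz_h$ and writing $\by'=((\bx+r_{f,t+1}\bOne)^\top,\bz_1^\top)^\top$, we find
\[
\psi(\bx)=\min_{\bz_1}\Big\{\tfrac12(\by'-\bB\bff(\by_t))^\top\bSigma^{-1}(\by'-\bB\bff(\by_t))+g_{t+1}(\by')\Big\}.
\]
For a strictly convex quadratic polynomial $Q$, the integral of $e^{-Q}$ equals $e^{-\min Q}$ times a constant which depends only on the Hessian. Hence there is a $\lambda_t>0$, not depending on $\bvt$ or $\by_t$, such that
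\begin{align*}
&\E\big[\exp\{-\bvt^\top(\bX_{t+1}-r_{f,t+1}\bOne)-g_{t+1}(\bY_{t+1})\}\,\big|\,\bY_t=\by_t\big]\\
&\qquad=\lambda_t\exp\Big(-\min_\bx\{\bvt^\top\bx+\psi(\bx)\}\Big)\ \ge\ \lambda_t e^{-g_t(\by_t)} .
\end{align*}
Equality holds if and only if the minimum is attained at $\bx=\bNull$, that is, if $\bvt=\btheta_t(\bH)$. Apply this inequality successively at $T-1,\dots,0$ by the tower property, which is permitted because all integrands are positive. This gives a lower bound for $\E e^{-\gamma W_T}$ which holds for every strategy and is attained by the stated one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
(a) Direct substitution gives $\bl^\top\bar\bw_t=1$ and $\sigma^2=3/N$. For $h=1$ we have $\bw_t=\bSigma_{xx}^{-1}\bnu_x$, where the subscript $x$ refers to the first $k$ coordinates. The matrix $\bSigma_{xx}^{-1}$ is a Schur complement in $\bSigma^{-1}$, so its law is $\cW_k(N-p,\bI/N)$ \citep[Theorem 3.2.10]{Mui82}. Also $\bnu_x|\bSigma\sim\cN_k(\bl,\bSigma_{xx}/N)$. By \eqref{iid}, $N\bl^\top\bw_t\stackrel d=\eta+\sqrt\eta\,z_0$ with independent $\eta\sim\chi^2_{N-p}$ and $z_0\sim\cN(0,1)$. Its cumulant generating function is
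\[
-\frac{N-p}2\log(1-2s-s^2)=(N-p)\Big(s+\frac32s^2+\frac73s^3+O(|s|^4)\Big).
\]
For $\xi=(\bl^\top\bw_t-1)/\sigma$ the choice $s=\mathrm i/\sqrt{3N}$ gives
\[
\E e^{\mathrm i\xi}=\exp\Big\{-\frac12-\mathrm i\,\frac{p+7/9}{\sqrt{3N}}+O\Big(\frac{p+1}N\Big)\Big\}.
\]
Since $|\E\sin\xi|\le2\dTV(\xi,\cN(0,1))$, the claim follows for $p\le\sqrt N$. For $p>\sqrt N$ we have $(\E\xi)^2\ge1/3$ and $\Var\xi\le1$. Couple $\xi$ maximally with a standard normal variable $\zeta$. By the Cauchy--Schwarz inequality,
\[
(\E\xi)^2\le\E(\xi-\zeta)^2\,\mathbb P(\xi\ne\zeta)\le\{(\E\xi)^2+4\}\,\dTV(\xi,\cN(0,1)),
\]
so the distance is at least $1/13$.

(b) Write $\bB=(\bnu,\bbeta)$, $\biota=(0,1)^\top$ and $\bdelta=\biota-\bbeta$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|_*$ be the inner product and norm defined by $\bSigma^{-1}$, and put $g=\langle\biota,\bbeta\rangle$. By Proposition \ref{prop1}, the weight equals $(1,0)\bSigma^{-1}(\bnu-\biota z_1)$, where $z_1,\dots,z_h$ minimize $\sum_{j=1}^h|\biota z_j-\bbeta z_{j-1}-\bnu|_*^2$ with $z_0=0$. For $1\le j<h$ the normal equations are
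\begin{equation}\label{rec}
(|\bdelta|_*^2+2g)z_j-g(z_{j-1}+z_{j+1})=\langle\bdelta,\bnu\rangle .
\end{equation}

Almost surely $\biota$ and $\bbeta$ are linearly independent and $g\neq0$. Fix such parameters. The spectrum of the tridiagonal matrix of the normal equations then lies in a compact subset of $(0,\infty)$ which does not depend on $h$. By Lemma \ref{lem5}, $\max_j|z_j|$ is bounded in $h$. Every subsequential pointwise limit as $h\to\infty$ is thus a bounded solution of \eqref{rec} with $z_0=0$. Since $|\bdelta|_*^2+2g=|\biota|_*^2+|\bbeta|_*^2>2|g|$, the equation $g(1-\lambda)^2=\lambda|\bdelta|_*^2$ has roots $\lambda\in(-1,1)$ and $1/\lambda$. The only such solution is therefore
\[
z_j=\frac{\langle\bdelta,\bnu\rangle}{|\bdelta|_*^2}(1-\lambda^j),\qquad\text{and hence}\qquad
\lim_{h\to\infty}z_1=\frac{\langle\bdelta,\bnu\rangle}{|\bdelta|_*}\sqrt{\frac\lambda g}.
\]

Now let $N\to\infty$. In probability, $\bSigma^{-1}\to\left(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\right)$, $\bnu\to(1,0)^\top$ and $\bdelta\to\bNull$, so that $g\to1$, $\lambda\to1$ and $|\bnu|_*\to1$. Given $(\bSigma,\bnu)$ we have $\bdelta\sim\cN_2(\bNull,\bSigma/N)$, so $\langle\bdelta,\bnu\rangle/(|\bdelta|_*|\bnu|_*)$ is distributed as $\cos\varphi$. The weight therefore converges in distribution to $1-\varrho\cos\varphi$.
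\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Barberis(2000)]{Bar00} Barberis, N. (2000). Investing for the long run when returns are predictable. \emph{Journal of Finance} 55, 225--264.

\bibitem[Bauder et al.(2018)]{BBMO18} Bauder, D., T. Bodnar, S. Mazur and Y. Okhrin (2018). Bayesian inference for the tangent portfolio. Working Paper 2/2018, \"Orebro University School of Business.

\bibitem[Bauder et al.(2017)]{BBPS17} Bauder, D., T. Bodnar, N. Parolya and W. Schmid (2017). Bayesian inference of the multi-period optimal portfolio for an exponential utility. arXiv:1705.06533. Published in \emph{Journal of Multivariate Analysis} 175 (2020). Numbering refers to the preprint.

\bibitem[Bodnar et al.(2026)]{BKM26} Bodnar, T., R. Kan and S. Mazur (2026). Computation of the exact density function of the product of a Wishart matrix and a normal vector. Working Paper 4/2026, \"Orebro University School of Business.

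\bibitem[Bodnar et al.(2019)]{BMMP19} Bodnar, T., S. Mazur, S. Muhinyuza and N. Parolya (2019). On the product of a singular Wishart matrix and a singular Gaussian vector in high dimension. \emph{Theory of Probability and Mathematical Statistics} 99, 39--52.

\bibitem[Bodnar et al.(2013)]{BMO13} Bodnar, T., S. Mazur and Y. Okhrin (2013). On the exact and approximate distributions of the product of a Wishart matrix with a normal vector. \emph{Journal of Multivariate Analysis} 122, 70--81.

\bibitem[Bodnar et al.(2015)]{BPS15} Bodnar, T., N. Parolya and W. Schmid (2015). On the exact solution of the multi-period portfolio choice problem for an exponential utility under return predictability. \emph{European Journal of Operational Research} 246, 528--542. Numbering refers to the preprint arXiv:1207.1037.

\bibitem[Brascamp and Lieb(1976)]{BL76} Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} 22, 366--389.

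\bibitem[Campbell et al.(2003)]{CCV03} Campbell, J. Y., Y. L. Chan and L. M. Viceira (2003). A multivariate model of strategic asset allocation. \emph{Journal of Financial Economics} 67, 41--80.

\bibitem[Chatterjee(2009)]{Cha09} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.

\bibitem[Davidson and Szarek(2001)]{DS01} Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.

\bibitem[De\'ak and R\'asonyi(2015)]{DR15} De\'ak, S. and M. R\'asonyi (2015). An explicit solution for optimal investment problems with autoregressive prices and exponential utility. arXiv:1501.01506.

\bibitem[Demko et al.(1984)]{DMS84} Demko, S., W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation} 43, 491--499.

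\bibitem[Dolinsky and Zuk(2023)]{DZ23} Dolinsky, Y. and O. Zuk (2023). Exponential utility maximization in a discrete time Gaussian framework. arXiv:2305.18136.

\bibitem[Hassairi and Lajmi(2001)]{HL01} Hassairi, A. and S. Lajmi (2001). Riesz exponential families on symmetric cones. \emph{Journal of Theoretical Probability} 14, 927--948.

\bibitem[Kadiyala and Karlsson(1997)]{KK97} Kadiyala, K. R. and S. Karlsson (1997). Numerical methods for estimation and inference in Bayesian VAR-models. \emph{Journal of Applied Econometrics} 12, 99--132.

\bibitem[Kandel and Stambaugh(1996)]{KS96} Kandel, S. and R. F. Stambaugh (1996). On the predictability of stock returns: an asset-allocation perspective. \emph{Journal of Finance} 51, 385--424.

\bibitem[Markowitz(1952)]{Mar52} Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.

\bibitem[Merton(1969)]{Mer69} Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Review of Economics and Statistics} 51, 247--257.

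\bibitem[Mossin(1968)]{Mos68} Mossin, J. (1968). Optimal multiperiod portfolio policies. \emph{Journal of Business} 41, 215--229.

\bibitem[Muirhead(1982)]{Mui82} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Na and Anitescu(2020)]{NA20} Na, S. and M. Anitescu (2020). Exponential decay in the sensitivity analysis of nonlinear dynamic programming. \emph{SIAM Journal on Optimization} 30, 1527--1554.

\bibitem[Nourdin and Peccati(2012)]{NP12} Nourdin, I. and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem[Samuelson(1969)]{Sam69} Samuelson, P. A. (1969). Lifetime portfolio selection by dynamic stochastic programming. \emph{Review of Economics and Statistics} 51, 239--246.

\bibitem[Whittle(1981)]{Whi81} Whittle, P. (1981). Risk-sensitive linear/quadratic/Gaussian control. \emph{Advances in Applied Probability} 13, 764--777.

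\bibitem[Yonenaga(2022)]{Yon22} Yonenaga, K. (2022). \emph{Functionals of a Wishart Matrix and a Normal Vector and its Application to Linear Discriminant Analysis}. Doctoral thesis, Hokkaido University.

\bibitem[Zellner(1971)]{Zel71} Zellner, A. (1971). \emph{An Introduction to Bayesian Inference in Econometrics}. Wiley.

\end{thebibliography}

\end{document}
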